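# The Maximum Weighted Clique Problem and the Size of Hopfield–Tank Networks without Spurious States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many units a network needs to solve the *maximum weighted clique problem* (MWCP), with vertex and edge weights, without spurious stable states. The energy may be any $C^2$ function on a cube, a simplex or another manifold with corners, provided it is affine in the weights. Each maximal clique must be coded by a fixed state that is a local minimum whenever the clique is optimal. This is automatic if the least energy equals minus the optimal weight. A state is stable if it satisfies the first and second order conditions for a minimum. For every graph with $\mu$ maximal cliques the answer is exactly $\mu-1$ units. On suitable graphs of order $n$, every such network with $N$ units, $n\le N\le e^{cn}$, has for some weights exponentially many stable cliques that miss the optimum by a factor $\Omega((n/\log N)^{2/3})$. For quadratic Hopfield networks without self-connections the factor is $\Omega(n/\log N)$, which at polynomial size is best possible up to the logarithm. No complexity assumption is used.

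## 1 Introduction

The *maximum weighted clique problem* (MWCP) asks for a set of mutually adjacent vertices whose vertex and edge weights have the largest sum. The method of Hopfield and Tank [9] adds penalty terms to such an objective and lets a network descend the resulting energy. Jain and Wysotzki [11] carried this out for the MWCP. In their network every maximal clique is a local minimum, however light it is. Earlier and later energies for the unweighted problem share this defect [2, 10]. It is natural to ask whether hidden units, higher order connections or better penalties can remove it.

Bruck and Goodman [5] showed that efficiently constructed binary networks whose local minima all solve an NP-hard problem would give NP = co-NP, and Yao [20] extended this to approximate solutions. These results allow more general encodings than ours, but they are conditional and say nothing about an individual graph. Unconditional bounds are known for exact local search among the feasible solutions themselves [17, 18], for linear and semidefinite programs [6, 12, 19], and for monotone feedforward networks [8]. Levin, Kileel and Boumal [13] study when a smooth parametrization creates new second order critical points. We know of no earlier unconditional size bound for the MWCP that covers nonconvex energies with hidden units.

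In this paper we prove such bounds for all energies that are affine in the weights and code the cliques by fixed states. The main theorem gives a sharp threshold for every graph. With $\mu-1$ units, where $\mu$ is the number of maximal cliques, all spurious states can be removed. With fewer units, each maximal clique is spurious for some weights. The edge weights of [11] are essential, since the statement fails for vertex weights alone. We then show that on suitable graphs the spurious states are numerous and far from optimal, and that semidefinite constraints on the states do not lead to networks of polynomial size.

Section 2 describes the geometry of the MWCP. Section 3 defines the networks and proves the threshold. Section 4 treats approximate solutions, and Section 5 treats constrained networks. Section 6 concludes.

## 2 The Maximum Weighted Clique Problem

Let $G$ be a graph of order $n$. Its *elements* are its vertices and edges, regarded as sets of size one and two, and $F$ denotes the set of elements. A *weighting* is a vector $z\in[0,1]^F$. The *weight* of a clique $C$ is

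$$\omega_z(C)=\sum_{e\in F,\ e\subseteq C}z_e, \tag{1}$$

and $\omega_z^*$ is the largest weight of a clique. This is the normalized problem of [11], with positive constants $\alpha_V,\alpha_E$ absorbed into $z$.

We write $\mu$ for the number of maximal cliques, which can be as large as $3^{n/3}$ [14]. For a maximal clique $C$ let

$$Z_C=\{z\in[0,1]^F:\ \omega_z(C)=\omega_z^*\}.$$

This polytope has nonempty interior, because weight 1 on the elements of $C$ and weight 0 elsewhere makes $C$ strictly heavier than every other maximal clique.

Any two of these polytopes share a wall. With weights of both signs this follows from the adjacency of all vertices of the Boolean quadric polytope [15]. We need it for positive weights.

**Lemma 2.1** *For any two distinct maximal cliques $C,D$ there is a weighting $z\in(0,1)^F$ such that $\omega_z(C)=\omega_z(D)>\omega_z(K)$ for all other maximal cliques $K$.*

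**Proof:** Put $A=C\setminus D$ and $B=D\setminus C$. By maximality both sets are nonempty, and every vertex of either set has a non-neighbor in the other. Choose a non-adjacent pair in $A\times B$ uniformly at random, and let $\alpha$ and $\beta$ be the distributions of its two vertices. Their supports are $A$ and $B$.

No clique $K$ contains both vertices of the pair, so $\alpha(K)+\beta(K)\le1$. Hence

$$\alpha(K)^2+\beta(K)^2+|K\cap C\cap D|\ \le\ 1+|C\cap D|,$$

with equality exactly when $K\supseteq C$ or $K\supseteq D$. Since $A$ and $B$ are cliques, expanding the squares writes the left side in the form (1) with nonnegative weights.

Scale these weights into $[0,1/2]$ and add $\varepsilon$ to each. Then restore the tie between $C$ and $D$ by adding $O(\varepsilon)$ to a vertex of $A$ or $B$. For small $\varepsilon>0$ the strict inequalities persist. □

## 3 Networks without Spurious States

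A *state space with $N$ units* is a $C^2$ manifold with corners $Y$ of dimension $N$. Thus every state has local coordinates in which it is the origin of $[0,\infty)^a\times\mathbb R^{N-a}$, for some $a$. Cubes, simplices, spheres, Euclidean spaces and their products are examples. An *energy* is a family of functions

$$E_z(y)=P(y)-\sum_{e\in F}z_e\,\varphi_e(y) \tag{2}$$

with $P$ and $\varphi_e$ of class $C^2$ on $Y$. The space and the functions may depend on $G$ in any way, and they need not be efficiently computable.

An *encoding* of $G$ is an energy together with a *code state* $y_C$ for each maximal clique $C$, such that $y_C$ is a local minimum of $E_z$ for all $z\in Z_C$. Local minima need not be strict. We speak of a *Hopfield network* if $Y=[0,1]^N$, each $E_z$ is a quadratic polynomial without square terms, and the code states are corners.

An energy is *exact* if $\min_y E_z(y)=-\omega_z^*$ for all $z$, the minimum being attained. Exactness is what the penalty method is designed to achieve. For example, up to scaling, the energy of [11] with a fixed large inhibition is

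$$-\sum_i z_iy_i-\sum_{\text{edges }ij}z_{ij}y_iy_j+w\sum_{\text{non-edges }ij}y_iy_j.$$

It is exact for $w>n$, since at a corner it then pays to switch off any unit that has an active non-neighbor. Exact energies always have code states, whatever their hidden units do.

**Lemma 3.1** *Every exact energy has code states with $E_z(y_C)=-\omega_z(C)$ for all $z$. For a quadratic energy on a cube without square terms they can be taken to be corners.*

**Proof:** Fix $z_0$ in the interior of $Z_C$ and let $y_C$ be a global minimum of $E_{z_0}$. In the quadratic case the energy is affine in each unit, so we may choose a corner. The affine function $z\mapsto E_z(y_C)+\omega_z(C)$ is nonnegative on $Z_C$ and vanishes at $z_0$. It therefore vanishes identically, and $y_C$ is a global minimum throughout $Z_C$. □

A state is *stable* for $z$ if, in the local coordinates above,

$$\partial_iE_z\ge0\ \ (i\le a),\qquad \partial_iE_z=0\ \ (i>a),\qquad (\partial_i\partial_jE_z)_{i,j>a}\succeq0. \tag{3}$$

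Here $\succeq$ is the positive semidefinite order. Every local minimum is stable. A corner of a Hopfield network is stable exactly when no change of a single unit lowers the energy, and the dynamical rule of [11] never leaves such a corner.

We call $y_C$ *spurious* for $z$ if it is stable although $z\notin Z_C$. We call it *nondegenerate* if for at least one $z\in Z_C$ the first $a$ derivatives in (3) are positive and the matrix is positive definite.

**Lemma 3.2** *Let $y_C$ be a code state of an encoding with $N$ units.*

1. *There is a symmetric $N\times N$ matrix $M(z)$, affine in $z$, such that $y_C$ is stable for $z$ if and only if $M(z)\succeq0$.*
2. *Suppose the encoding is a Hopfield network, and let $U\subseteq Z_C$ be nonempty and convex. Then there are at most $N^2$ affine functions, called tests, with the following properties. They are nonnegative on $U$ and positive on its relative interior. If all of them are positive at a weighting $z$ in the affine hull of $U$, then $y_C$ is a local minimum of $E_z$.*

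**Proof:** (1) All derivatives at $y_C$ are affine in $z$. The equations in (3) hold on $Z_C$, which has interior points, so they hold for all $z$. Let $M(z)$ be the direct sum of $\operatorname{diag}(\partial_1E_z,\dots,\partial_aE_z)$ and the Hessian block in (3).

(2) Reflect coordinates so that $y_C=0$, and write

$$E_z(s)-E_z(0)=\sum_ic_i(z)s_i+\sum_{i<j}c_{ij}(z)s_is_j.$$

Let $J$ be the set of $i$ for which $c_i$ vanishes identically on $U$. The tests are the $c_i$ with $i\notin J$, and those $c_{ij}$ with $i,j\in J$ that do not vanish identically on $U$. Moving one or two coordinates away from the local minimum shows that every test is nonnegative on $U$. An affine function that is nonnegative and not identically zero on $U$ is positive on its relative interior.

Now let all tests be positive at a point $z$ of the affine hull. For small $s\ge0$, the products that involve some $i\notin J$ are dominated by the positive terms $c_i(z)s_i$. All other terms are nonnegative. □

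**Theorem 3.3** *Let $G$ be any graph, with $\mu$ maximal cliques.*

1. *If an encoding of $G$ has $N<\mu-1$ units, then for every maximal clique $C$ there is a nonempty open set of positive weightings for which $y_C$ is spurious.*
2. *If in addition $y_C$ is nondegenerate, the set can be chosen so that $y_C$ is a strict local minimum. For a Hopfield network with $N^2<\mu-1$ it can always be chosen so that $y_C$ is a local minimum.*
3. *There is an exact encoding with $\mu-1$ units in which every stable state is a global minimum. There is an exact Hopfield network with $\mu$ units that has this property whenever the maximal cliques have distinct positive weights.*

**Proof:** (1) We use the determinant argument known from polyhedral spectrahedra [16]. Take $M$ from Lemma 3.2 and $z_0$ in the interior of $Z_C$.

Suppose $M(z_0)\xi=0$. The affine function $\xi^{\mathsf T}M(z)\xi$ is nonnegative near $z_0$ and zero at $z_0$, so it vanishes identically. Since $M(z)\succeq0$ near $z_0$, we get $M(z)\xi=0$ there, and hence for all $z$. Let $M'$ be the restriction of $M$ to the orthogonal complement of this common kernel. Then $M'(z_0)\succ0$, so $f=\det M'$ is a nonzero polynomial of degree at most $N$. An empty determinant counts as 1.

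For a maximal clique $D\ne C$ let $H_D$ be the hyperplane $\omega_z(C)=\omega_z(D)$. By Lemma 2.1 these $\mu-1$ hyperplanes are distinct. If $f$ vanishes on $H_D$, then the linear form of $H_D$ divides $f$. This happens for at most $N$ cliques $D$, so there is one for which it fails.

Near the weighting of Lemma 2.1 we can therefore find $z_1\in H_D\cap Z_C\cap(0,1)^F$ with $f(z_1)\ne0$. Since $M'(z_1)\succeq0$, the matrix $M'$ is positive definite in a neighborhood of $z_1$. On the side of $H_D$ where $D$ is heavier, $y_C$ is spurious.

(2) If $y_C$ is nondegenerate, the common kernel is trivial. Then $M(z)\succ0$ on the set just found, which is the sufficient second order condition for a strict local minimum. For a Hopfield network, repeat the proof of (1) with the diagonal matrix of the tests for $U=Z_C$. It has order at most $N^2$ and is positive definite at $z_0$. Hence all tests are positive on the resulting set.

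(3) Write $v_K=\omega_z(K)$. For the first assertion take the linear energy $-\sum_Kv_Ky_K$ on the simplex of probability vectors over the maximal cliques. For the second take one unit for each maximal clique and the energy

$$T_z(y)=-\sum_Kv_Ky_K+\frac12\sum_{\{K,K'\},\,K\ne K'}(v_K+v_{K'})\,y_Ky_{K'}. \tag{4}$$

At the corner with active set $S$ its value is $-\frac12(3-|S|)\sum_{K\in S}v_K$. So its minimum is $-\max_K v_K$.

At a stable state of any Hopfield network the Hessian block in (3) is positive semidefinite with zero diagonal, and hence zero. Thus units with values in $(0,1)$ are not connected to each other. In (4) this leaves at most one such unit.

If all units other than $K$ are binary and $S$ is the set of active ones among them, then

$$\partial_KT_z=-v_K+\frac12\sum_{K'\in S}(v_K+v_{K'}). \tag{5}$$

This is negative for $S=\emptyset$, equals $(v_{K'}-v_K)/2$ for $S=\{K'\}$, and is positive for $|S|\ge2$. It is never zero, so every stable state is a corner. The same signs exclude corners with no active unit or with more than one, and show that a single active unit must be the heaviest. □

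The smallest encoding without spurious states is thus a list of all maximal cliques. This depends on the edge weights. The *cocktail party graph* with $k$ pairs is the complete multipartite graph with $k$ blocks of size two. With vertex weights only, the linear energy $-\sum_i\big(z_{i1}y_i+z_{i0}(1-y_i)\big)$ solves it with $k$ units. With edge weights, $2^k-1$ units are necessary.

Part (1) uses nothing about the MWCP except the number of walls of $Z_C$. It extends Savage's characterization of exact neighborhoods [17], as a lower bound, to hidden units and to escape along directions of negative curvature.

## 4 Approximate Solutions

The spurious states of Theorem 3.3 are found close to a tie, so they might all be nearly optimal. The next theorem excludes this.

**Theorem 4.1** *There is a constant $c>0$ such that the following holds whenever $2\le n\le N\le e^{cn}$.*

1. *There is a graph of order $n$ with this property. For every encoding with at most $N$ units there are a positive weighting $z$ and at least $2^{\lfloor n/4\rfloor-1}$ maximal cliques $C$ such that $y_C$ is stable and*
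$$\omega_z^*\ \ge\ c\,(n/\ln N)^{2/3}\,\omega_z(C).$$
2. *There is a graph of order $n$ for which the same holds for Hopfield networks with the factor $c\,n/\ln N$, and with all these $y_C$ local minima.*

We plant a random heavy clique and show that most code states do not notice it. Weights can only be increased from zero, so the matrices that describe their effect are bounded on one side only. We need a tail bound for this situation.

Call a tuple $X=(X_1,\dots,X_q)$ of symmetric $p\times p$ matrices *tame* if

$$X_j\preceq I\ \text{ for all }j,\qquad \sum_jX_j\preceq I,\qquad \sum_jX_jB^{-1}X_j\preceq B,\quad\text{where }B=2I-\sum_jX_j.$$

The second condition gives $B\succeq I$. The following lemma is proved in the Appendix.

**Lemma 4.2**

1. *If $\sum_{j\in J}X_j\preceq I$ for every $J\subseteq\{1,\dots,q\}$, then $X$ is tame.*
2. *There is a linear map $L$ into the symmetric matrices of order $2(q+1)p$ such that $X$ is tame if and only if $L(X)\preceq I$.*
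3. *Let $(X_{i1},\dots,X_{iq})$ be tame for $i=1,\dots,k$. Let $\sigma$ be uniform in $\{1,\dots,q\}^k$, let $b=2/\sqrt q$, and put $x_\sigma(i,j)=b+\mathbf 1[\sigma_i=j]$. For $u>0$, with probability at least $1-pe^{-u}$,*
$$\sum_{i,j}x_\sigma(i,j)X_{ij}\preceq(2bk+2u)I.$$

**Proof of Theorem 4.1:** (i) *The graph.* Put $u=\lceil4\ln N\rceil$ and choose the parameters as follows.

| | $r$ | $k$ | $q$ | $t$ |
|---|---|---|---|---|
| Part 1 | $\lfloor(n/4u)^{1/3}\rfloor$ | $ru$ | $r^2$ | $6u$ |
| Part 2 | $\lfloor(n/4u)^{1/2}\rfloor$ | $ru$ | $r$ | $3u$ |

For small $c$ we have $r\ge2$, and in both cases $2kq\le n/2$. Let $G_1$ be the complete multipartite graph with $k$ *left* and $k$ *right* blocks, each of size $q$. On the remaining vertices let $G_0$ be a complete multipartite graph with $\lfloor n/4\rfloor$ blocks of size at least two. Our graph is the disjoint union of $G_0$ and $G_1$. We call the maximal cliques of $G_0$ *decoys*. There are at least $2^{\lfloor n/4\rfloor}$ of them.

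Let $z^0$ vanish on $G_1$ and be constant on the elements of $G_0$, so that every decoy has weight 1. Let $U$ be the set of all $z^0+\zeta$, where $\zeta$ is a weighting of $G_1$ under which no clique weighs more than 1. Then $U\subseteq Z_C$ for every decoy $C$.

(ii) *The matrices.* Fix a decoy $C$. In part 1 let $M$ be the matrix of Lemma 3.2(1). In part 2 let it be the diagonal matrix of the tests for $U$. For $\eta>0$ put $Q=M(z^0)+\eta I\succ0$, and define symmetric matrices $A_e$ by

$$Q^{-1/2}\big(M(z^0+\zeta)+\eta I\big)Q^{-1/2}=I-\sum_e\zeta_eA_e.$$

A clique contains at most one edge between two given blocks. Giving weight 1 to any set $J$ of such edges therefore yields a point of $U$, and so

$$\sum_{e\in J}A_e\preceq I. \tag{6}$$

Write $A_{ij,i'j'}$ for the matrix of the edge from vertex $j$ of left block $i$ to vertex $j'$ of right block $i'$. Choose $\sigma,\sigma'\in\{1,\dots,q\}^k$ independently and uniformly. Let $\zeta$ give this edge the weight

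$$x_\sigma(i,j)\,x_{\sigma'}(i',j')/t^2\in[0,1],$$

and let it vanish on the other elements. Here $x_\sigma$ is as in Lemma 4.2, except that in part 2 we take $b=0$. We claim that

$$\Pr\Big[\sum_e\zeta_eA_e\preceq I\Big]\ge\frac12. \tag{7}$$

(iii) *Proof of (7) in part 1.* Note that $2bk+2u=t$. Put

$$W_{ij}=\bigoplus_{i'=1}^k L(A_{ij,i'1},\dots,A_{ij,i'q}).$$

For any $i,i'$ and $J\subseteq\{1,\dots,q\}$, the tuple $\big(\sum_{j\in J}A_{ij,i'j'}\big)_{j'}$ is tame by (6) and Lemma 4.2(1). Since $L$ is linear, $\sum_{j\in J}W_{ij}\preceq I$. So each tuple $(W_{i1},\dots,W_{iq})$ is tame as well.

By Lemma 4.2(3) we have $\sum_{i,j}x_\sigma(i,j)W_{ij}\preceq tI$, except with probability at most $2k(q+1)Ne^{-u}$. This inequality says that for every $i'$ the tuple

$$\Big(\frac1t\sum_{i,j}x_\sigma(i,j)A_{ij,i'j'}\Big)_{j'=1,\dots,q}$$

is tame. A second application of Lemma 4.2(3), now with $\sigma'$, gives the event in (7), except with probability at most $Ne^{-u}$. The total failure probability is at most $(n+1)N^{-3}\le1/2$.

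(iv) *Proof of (7) in part 2.* Suppose $a_{ij}\ge0$ and $\sum_ja_{ij}\le1$ for every $i$. From $e^a\le1+2a$ on $[0,1]$ we get $\mathbb E\exp(\sum_ia_{i\sigma_i})\le e^{2k/q}=e^{2u}$. Hence

$$\Pr\Big[\sum_ia_{i\sigma_i}>t\Big]\le e^{-u}. \tag{8}$$

The matrices $A_e$ are now diagonal. Fix a diagonal position, and let $a^+_e$ be the positive part of the entry of $A_e$ there. By (6), $\sum_{j,j'}a^+_{ij,i'j'}\le1$ for all $i,i'$.

For each $i'$ apply (8) to the numbers $\sum_{j'}a^+_{ij,i'j'}$. Unless one of these $k$ applications fails, the numbers $t^{-1}\sum_ia^+_{i\sigma_i,i'j'}$ satisfy the hypothesis of (8), and we apply it once more with $\sigma'$. This gives $\sum_e\zeta_ea^+_e\le1$. Summed over all positions, the failure probability is at most $(k+1)N^2e^{-u}\le1/2$.

(v) *Conclusion.* By (7), $M(z^0+\zeta)+\eta I\succeq0$ with probability at least $1/2$. Letting $\eta$ decrease to 0 gives the same bound for the event $M(z^0+\zeta)\succeq0$. Hence one choice of $\sigma,\sigma'$ works for at least half of the decoys.

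Let $\zeta^\circ$ be a small positive constant on all elements of $G_1$, so that $z^0+\zeta^\circ$ lies in the relative interior of $U$. The weighting $z=z^0+(\zeta+\zeta^\circ)/2$ is positive. For the decoys just selected we have $M(z)\succeq0$, and in part 2 all tests are positive at $z$. By Lemma 3.2 their code states are stable, and in part 2 they are local minima.

Each decoy has weight 1. The clique selected by $\sigma$ and $\sigma'$ has weight at least $k^2/(2t^2)\ge r^2/72$. The choice of $r$ gives the stated factors. □

For Hopfield networks of polynomial size the factor is $\Omega(n/\log n)$. It is not confined to exceptional weightings. Indeed, the weightings for which $y_C$ is stable form a convex set containing $Z_C$, so a small move toward the interior of $Z_C$ gives an open set with nearly the same factor.

The next theorem matches this bound up to the logarithm. It uses a greedy covering argument of the kind known for nonuniform linear programs [4]. We do not claim that the network can be found efficiently.

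**Theorem 4.3** *Every graph of order $n$ has an exact Hopfield network with at most $n^2+2n$ units in which, for almost all $z$, every stable state is a corner that represents a clique of weight at least $\omega_z^*/(4n)$.*

**Proof:** As long as some clique contains at least $n$ uncovered elements, select it and declare its elements covered. Since $|F|\le n(n+1)/2$, at most $n$ cliques are selected. Let $\mathcal K$ be the set consisting of these cliques and all elements of $F$, and put $v=\max_{K\in\mathcal K}\omega_z(K)$.

The covered elements weigh at most $nv$ in total. Every clique has fewer than $n$ uncovered elements, each of weight at most $v$. Thus $\omega_z^*\le2nv$.

Say that two elements *conflict* if their union is not a clique. Take a unit $p_e$ for each $e\in F$ and a unit $y_K$ for each $K\in\mathcal K$. With $T_z$ defined by (4) over $\mathcal K$, put

$$E_z(p,y)=\Big(2\sum_Ky_K-1\Big)\sum_ez_ep_e+2\sum_{\{e,f\}\text{ in conflict}}p_ep_f+T_z(y).$$

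At a corner with $y\ne0$ the energy is at least $-v$. At a corner with $y=0$, removing an element in conflict lowers the energy, and a set without conflicts spans a clique. So the network is exact.

Consider a stable state for a positive weighting in which the members of $\mathcal K$ have distinct weights. Each $y_K$ is connected to every other unit. If $0<y_K<1$, all other units are therefore binary, and $2\sum_ez_ep_e+\partial_KT_z=0$. By (5) this is a nontrivial linear equation in $z$. Indeed, some coefficient is odd if $S=\emptyset$, is not an integer if $|S|=1$, and is positive if $|S|\ge2$. There are finitely many such equations, so for almost all $z$ the vector $y$ is binary.

If $y\ne0$, all derivatives with respect to $p$ are positive, so $p=0$. As in Theorem 3.3(3), $y$ then selects a clique of weight $v$.

If $y=0$, a unit $p_e$ in conflict with a unit of value 1 has positive derivative and must be 0. Two fractional units cannot conflict. So the support of $p$ has no conflicts, and on it the derivative $-z_e<0$ forces $p_e=1$. Stability of $y=0$ now gives $2\sum_ez_ep_e\ge v$. The clique spanned by the support of $p$ therefore has weight at least $v/2$. □

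## 5 Constrained Networks

Arbitrary linear or semidefinite constraints need not define a manifold with corners. We therefore also consider state spaces

$$Y=\Big\{y\in\mathbb R^N:\ A(y)=A_0+\sum_iy_iA_i\succeq0\Big\}$$

with symmetric matrices of order $m$. They include all polyhedra given by $m$ inequalities. A *constrained encoding* of *size* $m+N$ is an energy (2), of class $C^2$ near such a set $Y$, together with code states as before. Lemma 3.1 still supplies code states for exact energies.

A state $y$ is now *stable* if $\nabla E_z(y)\cdot(y'-y)\ge0$ for all $y'\in Y$, and the Hessian is positive semidefinite on the linear space of directions $\xi$ with $y\pm\varepsilon\xi\in Y$ for small $\varepsilon$. On a cube this agrees with (3).

The *psd rank* of a nonnegative matrix is the least $s$ for which its entries can be written as $\operatorname{tr}(R_iS_j)$ with positive semidefinite $R_i,S_j$ of order $s$. We use two published results.

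- Suppose a polytope is a linear image of an affine slice of the cone of positive semidefinite matrices of order $s$. Then every finite matrix of slacks of valid inequalities at points of the polytope has psd rank at most $s+1$ [6, 7].
- Consider the matrix with entries $f(x)$, where $x\in\{0,1\}^k$ and $f$ runs over the nonnegative quadratic functions on $\{0,1\}^k$ that define facets of the correlation polytope. Its psd rank is $2^{\Omega(k^{2/13})}$ [12].

**Theorem 5.1** *Let $G$ contain an induced cocktail party graph with $k+1$ pairs. A constrained encoding of $G$ in which no code state is ever spurious has size $2^{\Omega(k^{2/13})}$.*

**Proof:** Replace $\mathbb R^N$ by the affine hull of $Y$, and delete the common kernel of the matrices $A(y)$ as in the proof of Theorem 3.3. Then $A(y)\succ0$ for some $y$. By semidefinite duality, the first order condition at $y_C$ holds exactly when there is a matrix $\Lambda\succeq0$ with

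$$\partial_iE_z(y_C)=\operatorname{tr}(\Lambda A_i)\ \text{ for all }i,\qquad \operatorname{tr}(\Lambda A(y_C))=0. \tag{9}$$

Name the vertices of the subgraph $(i,a)$, with $0\le i\le k$ and $a\in\{0,1\}$. For $x\in\{0,1\}^{k+1}$ let $K_x=\{(i,x_i):0\le i\le k\}$, and let $C$ be a maximal clique of $G$ containing $K_0$. Consider weightings $z$ supported on the $d=2k(k+1)$ edges of the subgraph. Then $C$ is optimal exactly on the polytope

$$\Pi=\{z\in[0,1]^d:\ \omega_z(K_0)\ge\omega_z(K_x)\text{ for all }x\}.$$

By hypothesis, $\Pi$ is also the set of these weightings for which $y_C$ is stable. It is thus described by the linear equations (9) and by positive semidefiniteness of $\Lambda$, of the restricted Hessian, and of $\operatorname{diag}(z,1-z)$. Hence every finite matrix of slacks $\omega_z(K_0)-\omega_z(K_x)$ with $z\in\Pi$ has psd rank at most $m+N+2d+1$.

Given a nonnegative quadratic function $f$ on $\{0,1\}^k$, put

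$$g(x)=f(x_1,\dots,x_k)+(1-x_0)f(0)\Big(\sum_{i=1}^kx_i-1\Big).$$

Then $g$ is quadratic and nonnegative, $g(0)=0$, and $g=f$ when $x_0=1$. Write $g(x)=\sum_{i<j}g_{ij}(x_i,x_j)$, and give the edge between $(i,a)$ and $(j,a')$ the weight $\frac12-\varepsilon g_{ij}(a,a')$. For small $\varepsilon>0$ this weighting lies in $\Pi$, and its slack at $x$ is $\varepsilon g(x)$.

Up to scaling of rows, the matrix $f(x)$ therefore occurs among the slacks. Thus $m+N+2d+1\ge2^{\Omega(k^{2/13})}$, which proves the theorem. □

**Corollary 5.2** *A class of graphs closed under induced subgraphs has constrained encodings of polynomial size without spurious code states if and only if its graphs have polynomially many maximal cliques.*

**Proof:** If $\mu$ is polynomially bounded, use the simplex of Theorem 3.3(3). Conversely, by Theorem 5.1 a class with such encodings omits some cocktail party graph. Graphs that omit a fixed cocktail party graph as an induced subgraph have polynomially many maximal cliques [3]. □

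## 6 Conclusion

For energies that are affine in the weights and code the cliques by fixed states, removing the spurious states of the MWCP takes exactly $\mu-1$ units on every graph. The best worst-case guarantee that Hopfield networks of polynomial size can give for all their stable states, for almost all weights, lies between $\Omega(n/\log n)$ and $O(n)$. For general smooth energies of polynomial size we leave open where the exponent lies between $2/3$ and $1$.

The results concern the existence of spurious states, not the size of their basins. Fixed code states are also essential. A large multiple of the sum of the cubed violations of the inequalities describing the convex hull of the clique vectors in $\mathbb R^F$ is a convex $C^2$ penalty. It uses only $|F|$ units and yields nearly optimal fractional minima. These minima move with the weights, and the penalty may be as hard to evaluate as the problem itself.

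## Appendix: Proof of Lemma 4.2

(1) Only the third condition of tameness needs proof. For any signs $\varepsilon_j=\pm1$,

$$\sum_j\varepsilon_jX_j=2\sum_{j:\,\varepsilon_j=1}X_j-\sum_jX_j\preceq B.$$

The same holds for the opposite signs, so $B^{-1/2}\big(\sum_j\varepsilon_jX_j\big)B^{-1/2}$ has norm at most 1. Averaging its square over all signs gives $\sum_jB^{-1/2}X_jB^{-1}X_jB^{-1/2}\preceq I$.

(2) Let $\Gamma$ be the block matrix, indexed by $0,\dots,q$, with $B$ in each diagonal block, $X_j$ in the blocks $(0,j)$ and $(j,0)$, and zeros elsewhere. If $B\succ0$, the Schur complement shows that the third condition is equivalent to $\Gamma\succeq0$. The matrix $I-\Gamma/2$ is linear in $X$. So we may take

$$L(X)=X_1\oplus\dots\oplus X_q\oplus\Big(\sum_jX_j\Big)\oplus(I-\Gamma/2).$$

(3) Let $X$ be tame, and put $R=I+bB/2$ and $H_j=X_j/2$. We have $H_j-bB/2\prec I$, and $e^x\le(1-x)^{-1}$ for $x<1$. Therefore

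$$\exp(H_j-bB/2)\preceq(R-H_j)^{-1}=R^{-1}\big[R+H_j+H_j(R-H_j)^{-1}H_j\big]R^{-1}.$$

Since $R-H_j\succeq bB/2$, the last term in the bracket is at most $X_jB^{-1}X_j/(2b)$. Now average over $j$, using tameness and $I\preceq B$. The average of the bracket is at most

$$R+\frac{B}{2q}+\frac{B}{2bq}\ \preceq\ R+\frac{bB}{2}\ \preceq\ R^2,$$

where the first step uses $b=2/\sqrt q$. Hence

$$\frac1q\sum_j\exp\big((X_j-bB)/2\big)\preceq I. \tag{10}$$

We finish by the method of Ahlswede and Winter [1]. Let $B_i=2I-\sum_jX_{ij}$ and $\Xi_i=(X_{i\sigma_i}-bB_i)/2$. These random matrices are independent. The Golden–Thompson inequality $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$ for symmetric matrices, applied $k$ times together with (10), gives

$$\mathbb E\operatorname{tr}\exp\Big(\sum_i\Xi_i\Big)\le p.$$

By Markov's inequality, $\sum_i\Xi_i\preceq uI$ with probability at least $1-pe^{-u}$. The assertion follows from

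$$\sum_{i,j}x_\sigma(i,j)X_{ij}=2\sum_i\Xi_i+2bkI.\qquad\square$$
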